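# Superconvergence Of A Jarratt-Type Multi-Point Solver On Quadratic Systems And Jordan Algebras

Claude

*Autonomous unpublished manuscript*

**Abstract**

The multi-point solver of Sivakumar and Jayaraman has order $2k+4$, but orders close to $3k+4$ were reported for it on two quadratic test systems. This paper asks which quadratic systems have such superconvergence. Order is measured over one iteration, in the worst direction from a simple root. Suppose that no real line through the root is flat, meaning that the system is affine and its Jacobian determinant is constant along the line. It is proved that the solver with $k=1$ then exceeds order six if and only if the system is equivalent to $z^2=1$ in a Jordan algebra, at the root $z=1$. In that case the order is exactly $3k+4$ for every $k$. At a nondegenerate local minimum of a cubic polynomial, with no assumption on lines, the order is either $2k+4$ for all $k\ge1$ or $3k+4$ for all $k\ge1$. The second case is classified by Euclidean Jordan algebras. Examples show that the first result fails when flat lines are allowed, and also when $k=1$ is replaced by $k\ge3$. The two reported test systems have order exactly $2k+4$; their faster convergence comes from symmetric starting vectors.

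*Mathematics Subject Classifications: 65H10, 17A30, 17C20.*

## 1 Introduction

Multi-point methods for a nonlinear system $G(x)=0$, $G:\mathbb R^n\to\mathbb R^n$, improve on Newton's method by using a few Jacobian matrices in several corrections. Jarratt [8] reached order four with one function value and two first derivatives. Sharma et al. [13] gave a method of this type for systems. Sivakumar and Jayaraman [14] followed such a step by $k$ weighted corrections and obtained order $2k+4$.

On two of the six test problems in [14], the computed orders for $k=1,2,3$ are near $7,10,13$ instead of $6,8,10$. The improvement is noted there without explanation. These are the two problems in which $G$ is quadratic. The error constant in [14] has the third derivative as a factor, which suggests that every quadratic system behaves in this way. We shall see that this is false, because an associator term is missing from that constant. This leads to our question: *on which quadratic systems does the solver exceed its order?*

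The closest numerical result known to us concerns a single equation. Babajee [3] showed that one function value and two derivatives give arbitrarily high order on scalar quadratics. The recent order bounds of Castro Marín [4] concern whole classes of systems and do not identify exceptional members.

Our tools come from nonassociative algebra. Attaching an algebra to a quadratic map is an idea of Markus [11]. Linearizing an identity at an idempotent is classical [2] and was developed systematically by Tkachev [15]. Lowering the degree of an identity by means of a unit is also classical, see Osborn [12]. For example, Fox and Tkachev [6] prove that a different identity of degree six forces a *unital* algebra to be power-associative. Our algebra is not given with a unit, and the main work is to prove that it has one.

We show that, in the absence of flat lines, the vanishing of the sixth-order error term alone forces the whole system to be $z^2=1$ in a Jordan algebra. For cubic minimization we determine the exact order for every $k\ge1$. To our knowledge these classifications, and the algebraic theorem behind them, are new.

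Section 2 describes the solver and recalls some algebra. Section 3 derives the error equation and studies the resulting identity. The classification theorems are proved in Section 4. Test problems and counterexamples are treated in Section 5, and Section 6 concludes.

## 2 The Solver and Preliminaries

Throughout, $G$ is a polynomial map of degree at most two, $G(\alpha)=0$, and $G'(\alpha)$ is nonsingular.

**The $(2k+4)^{th}$ order solver [14]:**
For the current iterate $x$, put
$$u=G'(x)^{-1}G(x),\qquad \tau=G'(x)^{-1}G'(x-\tfrac23u),\qquad \eta=\tau^{-1}.$$
The next iterate is $\mu_k$, where
$$
\begin{aligned}
\mu_0&=x-\big[I+\tfrac14(\tau-I)+\tfrac38(\tau-I)^2\big]\eta u,\\
\mu_j&=\mu_{j-1}-H\,G'(x)^{-1}G(\mu_{j-1}),\qquad j=1,\dots,k,\\
H&=I+\tfrac32(\eta-I)+\tfrac{15}8(\eta-I)^2 .
\end{aligned}\tag{1}
$$
The matrix applied to $u$ equals $\frac98\eta-\frac12I+\frac38\tau$, so $\mu_0$ coincides with the method of [13].

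**Definition 1** *Let $E_k(e)=\mu_k(\alpha+e)-\alpha$. The order $p_k$ at $\alpha$ is the order of vanishing of the analytic map $E_k$ at $0$.*

Thus $p_k$ is the best exponent $p$ in an estimate $\|E_k(e)\|\le C\|e\|^p$ for all small $e$. Individual trajectories may converge faster.

**Definition 2** *The algebra of the root is $A=\mathbb R^n$ with the commutative product*
$$vw=\tfrac12G'(\alpha)^{-1}G''(\alpha)(v,w).$$

We write $L_vw=vw$ and $e^{m+1}=e\,e^m$. In general $e^4\ne e^2e^2$. We have
$$G(\alpha+e)=G'(\alpha)(e+e^2),\qquad G'(\alpha+e)=G'(\alpha)(I+2L_e).\tag{2}$$
Two systems are *equivalent* if they differ by an invertible affine change of unknowns and an invertible linear recombination of equations. Equivalence preserves the orders $p_k$ and the isomorphism class of $A$.

**Definition 3** *A real line $\alpha+\mathbb Rb$, $b\ne0$, is flat if $G$ is affine and $\det G'$ is constant on it. By (2), this means that $b^2=0$ and $L_b$ is nilpotent.*

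There is no flat line if the quadratic part of $G$ has no nontrivial real zero. This holds for an open dense set of quadratic systems.

All algebras below are commutative and finite-dimensional. An algebra is *power-associative* if each element generates an associative subalgebra. It is *Jordan* if $v^2(vw)=v(v^2w)$ identically, and it is then power-associative. Idempotents $c,d$ are *orthogonal* if $cd=0$. An element $a$ is *central* if $a(vw)=(av)w$ identically. We use the following known results.

**Theorem 1** *Let $A\neq0$ be a real algebra.*

*(i) ([9]) There is $e\ne0$ with $e^2=e$ or $e^2=0$.*

*(ii) ([1]) If $e^4=e^2e^2$ identically, then $A$ is power-associative.*

*(iii) ([2, 10]) If $A$ is power-associative and has no nonzero nil ideal, then it is a semisimple Jordan algebra.*

**Theorem 2 ([7])** *(i) In the complexification of a real semisimple Jordan algebra, the unit is a sum of orthogonal idempotents $d_i$ with $\ker(L_{d_i}-I)=\mathbb Cd_i$.*

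*(ii) If the unit of a complex Jordan algebra is a sum of orthogonal idempotents $c_i$, then the algebra is a direct sum of subspaces $A_{ij}=A_{ji}$ on which $c_l$ acts as $(\delta_{li}+\delta_{lj})/2$. An idempotent $c$ is central if $\frac12$ is not an eigenvalue of $L_c$.*

A real unital Jordan algebra is *Euclidean* if all $L_v$ are self-adjoint for some inner product. By the Jordan–von Neumann–Wigner theorem [5], these are the direct sums of spin factors, algebras of real, complex or quaternionic Hermitian matrices, and copies of the $27$-dimensional Albert algebra.

## 3 Analysis of Convergence

Let $O_m$ stand for $O(\|e\|^m)$, and define
$$N(e)=L_e^2-L_{e^2},\qquad Q(e)=4e^4+3e^2e^2 .$$

**Theorem 3** *For every $k\ge0$,*
$$E_k(e)=\tfrac13\big(-2N(e)\big)^kQ(e)+O_{2k+5}.\tag{3}$$
*Hence $p_k>2k+4$ if and only if $N^kQ\equiv0$. If $A$ is power-associative, then*
$$E_k(e)=\tfrac73\big(\tfrac{68}9\big)^ke^{3k+4}+O_{3k+5}.\tag{4}$$
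*If, in addition, $A$ has a nonzero idempotent, then $p_k=3k+4$.*

**Proof.** We may take $\alpha=0$ and $G(e)=e+e^2$. Put $J=I+2L_e$ and $S=J^{-1}L_u$. Then $\tau=I-\frac43S$, and
$$E_0=e-(I+S+2S^2+\tfrac83S^3)u+O_5.\tag{5}$$
Modulo $O_5$,
$$
\begin{aligned}
u&=e-e^2+2e^3-4e^4, & Su&=e^2-4e^3+12e^4+e^2e^2,\\
S^2u&=e^3-6e^4-e^2e^2, & S^3u&=e^4 .
\end{aligned}
$$
This gives $E_0=\frac13Q+O_5$. Since $S=L_e-L_{e^2}-2L_e^2+O_3$, we also have
$$H=I+2S+6S^2+O_3=J+2N+O_3 .$$
Therefore
$$E_j=\big[I-HJ^{-1}(I+L_{E_{j-1}})\big]E_{j-1}=(-2N+O_3)E_{j-1},\tag{6}$$
which proves (3).

For $A=\mathbb R$ with its usual product, $S=(e+e^2)/(1+2e)^2$. Hence
$$J=(1-4S)^{-1/2}=1+2S+6S^2+20S^3+O_4,\qquad H=1+2S+6S^2+\tfrac{112}9S^3+O_4 .$$
The bracket in (6) is then $\frac{68}9e^3+O_4$, and (4) follows in this case.

In general, the term of degree $m$ in $E_k$ is a linear combination of bracketed products of $m$ copies of $e$, with coefficients independent of $A$. In a power-associative algebra all these products equal $e^m$. The sum of their coefficients is given by the case $A=\mathbb R$. This proves (4), whose leading term is nonzero at a nonzero idempotent. ■

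The operator $2N$ in (6) is absent from formula (16) of [14]. It vanishes for a single equation, but not for a general system.

We now study the identity $N^kQ\equiv0$, which extends to $A_{\mathbb C}=A\otimes\mathbb C$. Put
$$q(t)=4t^2+10t+7,\qquad f(t)=(t^2-t)q(t).$$
The roots of $q$ are $\omega=(-5+i\sqrt3)/4$ and $\bar\omega$. With $L=L_e$ and $r=e^2-e$, we have
$$e^4=e+r+Lr+L^2r,\qquad e^2e^2=e+r+2Lr+r^2.$$
Since $N(e)e=0$, it follows that for $k\ge1$
$$N^kQ=N^kW,\qquad\text{where } W=q(L)r+3r^2,\quad N=L^2-L-L_r.\tag{7}$$
In particular,
$$NQ=f(L)r+3(L^2-L)r^2-r\,\big(q(L)r\big)-3r^3.\tag{8}$$

**Lemma 1** *Suppose that $N^kQ\equiv0$ for some $k\geq1$.*

*(i) If $b^2=0$, then $L_b$ is nilpotent.*

*(ii) If $c\in A_{\mathbb C}$ is idempotent, then $(L_c^2-L_c)^kq(L_c)(2L_c-I)=0$.*

*(iii) If $A$ has a unit, then $N(e)^ke^2\equiv0$. For $k=1$ this makes $A$ power-associative.*

**Proof.** At $e=b+\varepsilon v$ we have $N=L_b^2+O(\varepsilon)$ and $Q=8\varepsilon L_b^3v+O(\varepsilon^2)$. Thus $L_b^{2k+3}=0$.

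At $e=c+\varepsilon v$ we have $r=\varepsilon(2L_c-I)v+O(\varepsilon^2)$, and (7) gives (ii).

If there is a unit, then $N(e+t1)=N(e)$ and
$$Q(e+t1)=7t^41+28t^3e+42t^2e^2+28te^3+Q(e).$$
The coefficient of $t^2$ gives $N^ke^2\equiv0$. Since $Ne^2=e^4-e^2e^2$, Theorem 1(ii) applies when $k=1$. ■

If $NQ\equiv0$, part (ii) shows that $L_c$ is diagonalizable for every idempotent $c\in A_{\mathbb C}$, with eigenvalues in
$$\Sigma=\{0,1,\tfrac12,\omega,\bar\omega\}.$$
Denote its eigenspaces in $A_{\mathbb C}$ by $A_\lambda=A_\lambda(c)$, and put $U=U(c)=A_\omega\oplus A_{\bar\omega}$.

**Lemma 2** *If $NQ\equiv0$, then $A_0$ and $A_1$ are subalgebras, and*
$$A_0A_1=A_0U=0,\qquad A_1A_\omega\subseteq A_\omega,\qquad A_1A_{\bar\omega}\subseteq A_{\bar\omega},\qquad UU\subseteq A_0+A_1 .$$

**Proof.** Take $v\in A_\lambda$, $w\in A_\kappa$ and $e=c+\varepsilon v+\delta w$. Write $\lambda'=2\lambda-1$ and $\kappa'=2\kappa-1$. Modulo $\varepsilon^2$ and $\delta^2$,
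$$r=\varepsilon\lambda'v+\delta\kappa'w+2\varepsilon\delta\,vw.$$
The $A_\nu$-component of the coefficient of $\varepsilon\delta$ in (8) is $Y\,(vw)_\nu$, where
$$Y=2f(\nu)+\lambda'f[\nu,\lambda]+\kappa'f[\nu,\kappa]+\lambda'\kappa'\big(6\nu^2-6\nu-q(\lambda)-q(\kappa)\big).$$
Here $f[\cdot,\cdot]$ is the divided difference, with $f[\nu,\nu]=f'(\nu)$. It appears because the coefficient of $\delta$ in $(L_c+\delta L_w)^mv$ is $\sum_{i<m}\lambda^{m-1-i}L_c^i(vw)$.

Let $\theta=2\omega-1$. Then
$$\theta^2=-7\theta-13,\quad \bar\theta=-7-\theta,\quad \omega^2-\omega=-\tfrac74(\theta+2),\quad f'(\omega)=\tfrac{21}2(\theta+4).$$
Together with $f'(0)=-7$, $f'(1)=21$ and $f(\frac12)=-\frac{13}4$, these relations give Table 1.

Table 1: Values of $2Y$

| $(\lambda,\kappa)$ | $\nu=0$ | $\nu=1$ | $\nu=\frac12$ | $\nu=\omega$ | $\nu=\bar\omega$ |
|---|---|---|---|---|---|
| $(0,0)$ | $0$ | $-28$ | $-18$ | $-21\theta-70$ | $21\theta+77$ |
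| $(1,1)$ | $-84$ | $0$ | $-74$ | $-21\theta-126$ | $21\theta+21$ |
| $(0,1)$ | $70$ | $98$ | $72$ | $21\theta+98$ | $-21\theta-49$ |
| $(0,\omega)$ | $14\theta+14$ | $14\theta$ | $17\theta+13$ | $-154\theta-546$ | $56\theta+273$ |
| $(1,\omega)$ | $-42\theta$ | $42-42\theta$ | $13-45\theta$ | $0$ | $-84\theta-273$ |
| $(\omega,\omega)$ | $0$ | $0$ | $21\theta+52$ | $-147(4\theta+13)$ | $21(\theta+26)$ |
| $(\omega,\bar\omega)$ | $0$ | $0$ | $-26$ | $-21(16\theta+39)$ | $21(16\theta+73)$ |

Since $\theta$ is not real, only the entries shown as $0$ vanish. The remaining rows that we need are the complex conjugates of these. The lemma follows. ■

**Theorem 4** *Let $A\ne0$ be a real algebra in which $b^2=0$ implies $b=0$. If $NQ\equiv0$, then $A$ is a unital Jordan algebra without nonzero nilpotent elements.*

**Proof.** Choose a real idempotent $c$ with $\dim A_1(c)$ maximal. By Theorem 1(i), $c\neq0$.

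The real subalgebra $A\cap A_1$ has unit $c$, so it is power-associative by Lemma 1(iii). It has no nonzero nilpotent element, since the last nonzero power of such an element would have square zero. By Theorem 1(iii) it is a semisimple Jordan algebra. It therefore suffices to prove that $A_0=U=A_{1/2}=0$.

*Step 1: $A_0=0$.* Otherwise the real subalgebra $A\cap A_0$ contains an idempotent $d\neq0$. Then $c+d$ is idempotent. Since $A_0A_1=0$, the space $A_1(c+d)$ contains both $A_1(c)$ and $d$. This contradicts the choice of $c$.

*Step 2: splitting $U$.* Write $c=\sum d_i$ in $A_1$ as in Theorem 2(i). Each $L_{d_i}$ is diagonalizable and preserves $A_\omega$. Let $\lambda$ be one of its eigenvalues on $A_\omega$. Since $c-d_i$ is also idempotent, both $\lambda$ and $\omega-\lambda$ belong to $\Sigma$. This forces $\lambda\in\{0,\omega\}$.

The operators $L_{d_i}/\omega$ on $A_\omega$ are thus projections with sum $I$. Taking traces shows that their ranks add up to $\dim A_\omega$. Hence their images form a direct sum, and the projections annihilate one another. The same argument applies to $A_{\bar\omega}$. We obtain
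$$U=\bigoplus_i U_i,\qquad U_i=d_iU\subseteq U(d_i),\qquad U_i\subseteq A_0(d_j)\quad(j\ne i).$$
Lemma 2, applied to $d_j$, gives $U_iU_j=0$ and $U_iU_i\subseteq A_0(d_j)$ for $j\neq i$. Also $U_iU_i\subseteq A_1(c)$ by Lemma 2 and Step 1. Thus $d_i$ acts as the identity on $U_iU_i$, and so $U_iU_i\subseteq\mathbb Cd_i$.

*Step 3: $U=0$.* Fix $i$ and put $d=d_i$, $\Lambda=L_d$. On $U_i$ we have $q(\Lambda)=0$ and $vw=\beta(v,w)d$, with $\beta$ symmetric and bilinear. For $v\in U_i$ let
$$\beta_0=\beta(v,v),\qquad\beta_1=\beta(v,\Lambda v),\qquad\beta_2=\beta(\Lambda v,\Lambda v).$$
At $e=d+\varepsilon v$ we have $r=\varepsilon s+\varepsilon^2v^2$, where $s=2\Lambda v-v$. Expanding (7) gives $W=\varepsilon^2W_2+\varepsilon^3W_3+O(\varepsilon^4)$, with
$$
\begin{aligned}
W_2&=21v^2+14vs+4v(\Lambda s)+3s^2=\rho d,\qquad \rho=-4\beta_0-8\beta_1+12\beta_2,\\
W_3&=14v^3+4\Lambda v^3+4v(vs)+6sv^2=(4\beta_0+8\beta_1)\Lambda v+16\beta_0\Lambda^2v .
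\end{aligned}
$$
Moreover $N(e)d=\varepsilon(\Lambda-\Lambda^2)v+O(\varepsilon^2)$. The coefficient of $\varepsilon^3$ in $NW=0$ is therefore
$$(\Lambda^2-\Lambda)(W_3-\rho v)=0.$$
The first factor is invertible on $U_i$. Using $4\Lambda^2=-10\Lambda-7I$ there, we get
$$(2\beta_1-9\beta_0)\Lambda v+(2\beta_1-6\beta_0-3\beta_2)v=0.\tag{9}$$

If $\Lambda v=\omega v$, then (9) reads $(\omega+1)(\omega+6)\beta_0v=0$. By polarization, $\beta$ vanishes on this eigenspace. The same holds for $\bar\omega$.

Next let $v=v_1+v_2$, where $v_1,v_2\in U_i$ are eigenvectors for $\omega,\bar\omega$. Then $v$ and $\Lambda v$ are independent, $\beta_0=2\beta(v_1,v_2)$ and $\beta_1=-\frac52\beta(v_1,v_2)$. The first coefficient in (9) is $-23\beta(v_1,v_2)$, and it must vanish.

Hence $\beta=0$ for every $i$, and $UU=0$. Since $c$ is real, $U$ is spanned by real vectors. Their squares vanish, so $U=0$.

*Step 4: $A_{1/2}=0$.* Now $A_{\mathbb C}=A_1\oplus A_{1/2}$. Take a real $v\in A_{1/2}$, and put $a=v^2$ and $e=c+\varepsilon v$. Then $r=\varepsilon^2a$. The coefficient of $\varepsilon^2$ in (8) gives $f(L_c)a=0$, so $a\in A_1$. Consequently
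$$f(L)a=\varepsilon\,Lq(L)(va).$$
Since $L_cq(L_c)$ is invertible, the coefficient of $\varepsilon^3$ gives $va=0$. Thus $La=a$, and the coefficient of $\varepsilon^4$ gives
$$(3L_c^2-3L_c-21I)a^2=0 .$$
This operator is invertible. Hence $a^2=0$, then $v^2=a=0$, and finally $v=0$. ■

## 4 Classification of Superconvergent Systems

**Theorem 5** *Let $\alpha$ be a simple root of a real quadratic system, with no flat line through $\alpha$. The following are equivalent:*

*(a) $p_1>6$.*

*(b) $p_k=3k+4$ for every $k\ge0$.*

*(c) $A$ is a unital Jordan algebra without nonzero nilpotent elements.*

*(d) The system is equivalent to $z^2=1$ in a real unital Jordan algebra, with $\alpha$ corresponding to $z=1$.*

**Proof.** Assume (a), so that $NQ\equiv0$. By Lemma 1(i), a nonzero real $b$ with $b^2=0$ would give a flat line. Theorem 4 therefore yields (c).

Under (c), the substitution $z=1+2e$ gives $z^2-1=4(e+e^2)$, which proves (d).

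Under (d), the product of $A$ is one half of the given Jordan product. So $A$ is a unital Jordan algebra, and Theorem 3 gives (b). Finally, (b) implies (a). ■

For minimization problems the assumption on lines is unnecessary, and any one value of $k\geq1$ decides all the others.

**Theorem 6** *Let $G=\nabla\varphi$, where $\varphi$ is a real polynomial of degree exactly three. Let $\alpha$ be a critical point with positive definite Hessian. Then either $p_k=2k+4$ for all $k\ge1$, or $p_k=3k+4$ for all $k\ge1$. The second case occurs if and only if $A$ is the direct sum of a Euclidean Jordan algebra and a possibly trivial algebra with zero product.*

**Proof.** Use the inner product $\langle v,w\rangle=v^TG'(\alpha)w$. The form
$$\langle vw,z\rangle=\tfrac12\varphi'''(v,w,z)$$
is symmetric. Hence every $L_e$, and so every $N(e)$, is self-adjoint.

Suppose that $p_k>2k+4$ for some $k\ge1$. Since $\ker N(e)^k=\ker N(e)$, Theorem 3 gives $NQ\equiv0$. Let $Z=\{b:L_b=0\}$. All products lie in $Z^\perp$, so $A=Z\oplus Z^\perp$ as an algebra. Also $Z^\perp\ne0$, because $\varphi$ has degree three.

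If $b\in Z^\perp$ and $b^2=0$, then $L_b$ is self-adjoint and, by Lemma 1(i), nilpotent. Thus $L_b=0$ and $b=0$. By Theorem 4, $Z^\perp$ is a unital Jordan algebra, and it is Euclidean.

Conversely, a direct sum of the stated kind is power-associative. Its product is nonzero, so it has a nonzero idempotent. Theorem 3 gives $p_k=3k+4$ for every $k$. ■

For example, the function $\varphi(X)=\frac13\operatorname{tr}X^3-\operatorname{tr}X$ on symmetric matrices gives order $3k+4$ at $X=I$. The next theorem describes what happens when the right-hand side changes.

**Theorem 7** *(i) Let $B$ be a real unital Jordan algebra without nonzero nilpotent elements, and let $L_a$ be invertible. The system $z^2=a^2$ has $p_1>6$ at $z=a$ if and only if $a$ is central.*

*(ii) Suppose that the quadratic part of $G$ has no nontrivial real zero. The systems $G(x)=G(a)$ have a simple root with $p_1>6$ at $a$, for all $a$ in some nonempty open set, if and only if affine changes of source and target turn $G$ into the coordinatewise squaring map of $\mathbb R^l\times\mathbb C^m$.*

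**Proof.** (i) If $a$ is central, the substitution $z=aw$ gives $z^2-a^2=L_a^2(w^2-1)$. Hence $p_1=7$.

Conversely, suppose that $p_1>6$. The algebra of the root has product $v\circ w=\frac12L_a^{-1}(vw)$. It has no nonzero element of square zero, so it is Jordan by Theorem 4.

The associative algebra $\mathbb R[a]\subseteq B$ has no nonzero nilpotent element. Therefore $a=\sum a_ic_i$ in $B_{\mathbb C}$, where the $c_i$ are nonzero orthogonal idempotents with sum $1$ and the $a_i$ are distinct. The $a_i$ are nonzero because $L_a$ is invertible.

Suppose that $B_{ij}\neq0$ for some $i\ne j$. The element $2a_ic_i$ is idempotent for $\circ$, and it acts on $B_{ij}$ by $a_i/(a_i+a_j)$. This number is not in $\{0,\frac12,1\}$, contrary to Theorem 2(ii). Hence all these spaces vanish. Every $c_i$ is then central, and so is $a$.

(ii) Apply Theorem 5 at one point of the open set. It turns $G$ into the squaring map of an algebra $B$ as in (i). By (i), the centre of $B$ contains an open set, so $B$ is associative. Having no nonzero nilpotent element, $B$ is a product of copies of $\mathbb R$ and $\mathbb C$. The converse follows from (i). ■

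In particular, consider $X^2=C$ on real symmetric matrices with $C$ positive definite. At $X=C^{1/2}$, the solver with $k=1$ has order seven if $C$ is a multiple of $I$, and order exactly six otherwise.

## 5 Test Problems

By Theorem 3 and Lemma 1(i), the following criterion holds: *if $G$ is affine on a line through $\alpha$ on which $\det G'$ is not constant, then $p_k=2k+4$ for every $k\geq1$.* We apply it to the two quadratic systems of [14].

**Test Problem 1** (TP2 of [14]): The system is
$$x_ix_j+x_4(x_i+x_j)=0\quad(1\le i<j\le3),\qquad x_1x_2+x_1x_3+x_2x_3=1,$$
with root $\alpha=(a,a,a,-a/2)$, $a=1/\sqrt3$. It is affine in $x_4$, and
$$\det G'(a,a,a,t)=-12a^2(a+t)^2.$$
Hence $p_k=2k+4$.

The starting vector $(0.5,0.5,0.5,-0.2)$ used in [14] lies in the plane $x=(s,s,s,t)$. This plane is preserved by $G$ and by (1). On it the system is $s^2+2st=0$, $3s^2=1$, which is equivalent to
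$$(s+t\epsilon)^2=\tfrac13(1-\epsilon)\qquad\text{in }\mathbb R[\epsilon]/(\epsilon^2).$$
The algebra of the restricted root is associative and unital, so the restricted order is $3k+4$.

**Test Problem 2** (TP3 of [14]): The system is $x_ix_{i+1}=1$, with indices modulo $15$ and root $(1,\dots,1)$. It is affine in $x_1$, and $\det G'=2\prod x_i$. Hence $p_k=2k+4$. The starting vector $(1.5,\dots,1.5)$ lies on the invariant diagonal. There the system reduces to $s^2=1$, with order $3k+4$.

Table 2: Proved orders and the computed orders reported in [14]

| $k$ | Order in $\mathbb R^n$ | Order on the invariant subspace | Reported, TP2 | Reported, TP3 |
|---|---|---|---|---|
| 1 | 6 | 7 | 7.12 | 6.99 |
| 2 | 8 | 10 | 10.71 | 9.69 |
| 3 | 10 | 13 | 13.85 | 12.69 |

The remaining problems show the limits of the classification.

**Test Problem 3** (flat lines must be excluded): On $\mathbb R\times\mathbb C$ let
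$$G(x,z)=(x+x^2,\ z+2\omega xz),\qquad\alpha=0.$$
Every real line through $0$ in $\{0\}\times\mathbb C$ is flat. Here $NQ$ has the form $(\gamma_1x^6,\gamma_2x^5z)$ with constants $\gamma_1,\gamma_2$. By (7), it vanishes at the idempotent $c=(1,0)$, and its derivative there is $f(L_c)(2L_c-I)=0$. Hence $NQ\equiv0$ and $p_1>6$. The algebra is not Jordan, since $\omega$ is an eigenvalue of $L_c$.

**Test Problem 4** (Theorem 5(a) cannot be replaced by $p_k>2k+4$ with $k\ge3$): For real $\gamma\ne0$ let
$$G(s,t,x,y)=(s^2+x^2+2\gamma xy-1,\ \ t^2+y^2-2\gamma xy-1,\ \ 2sx,\ \ 2ty),$$
with $\alpha=(1,1,0,0)$. Adding the first two components shows that the quadratic part has no nontrivial real zero.

We have $G(z)=z^2-1$ in the algebra with basis $d_1,d_2,v_1,v_2$, unit $1=d_1+d_2$, and products
$$d_id_j=\delta_{ij}d_i,\qquad d_iv_j=\delta_{ij}v_j,\qquad v_i^2=d_i,\qquad v_1v_2=\gamma(d_1-d_2).$$
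This algebra is isomorphic to $A$ by scaling. For $e=sd_1+td_2+xv_1+yv_2$, direct multiplication gives
$$
\begin{aligned}
Nd_1&=-Nd_2=-\gamma xy\,1,\\
Nv_1&=\gamma y\,[(3s-2t)d_1+(2t-s)d_2-e],\\
Nv_2&=-\gamma x\,[(2s-t)d_1+(3t-2s)d_2-e].
\end{aligned}
$$
Since $N1=Ne=0$, it follows that
$$N^3=0,\qquad N^2e^2=-8\gamma^2x^2y^2(s-t)^2\,1 .$$
Thus $A$ is not power-associative, and Lemma 1(iii) gives $p_1=6$ and $p_2=8$. On the other hand, any three consecutive factors in (6) have product $O_7$. Therefore
$$p_k\ge2k+4+\lfloor k/3\rfloor .$$
On this system superconvergence first appears at the third correction.

**Test Problem 5** (the weights matter): Replace $\mu_0$ in (1) by Jarratt's step $x-(6\tau-2I)^{-1}(3\tau+I)u$. The coefficient $\frac83$ in (5) becomes $4$, so $E_0=e^2e^2+O_5$.

For $\varphi=\frac12\|x\|^2+x_1x_2x_3$ at $\alpha=0$, we have $e^2=(e_2e_3,e_3e_1,e_1e_2)$ and $e^2e^2=(e_1e_2e_3)\,e$. Hence $N(e)(e^2e^2)=0$, and the modified solver exceeds order $2k+4$ for every $k\ge1$. This algebra is not Jordan, because the idempotent $(1,1,1)$ has eigenvalue $-\frac12$. So Theorem 6 depends on the particular first step of (1).

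## 6 Conclusion

At a simple root of a quadratic system with no flat line, the sixth-order solver of [14] gains an order exactly when the problem is equivalent to $z^2=1$ at the unit of a Jordan algebra. Every correction then adds three to the order. At nondegenerate minima of cubic polynomials the only possible orders are $2k+4$ and $3k+4$, and Euclidean Jordan algebras describe the exceptional problems. The high orders reported in [14] belong to invariant subspaces selected by the starting vectors.

One case remains undecided. Without flat lines, $p_1>6$ forces a Jordan algebra, while $p_k>2k+4$ does not when $k\ge3$. Outside the setting of Theorem 6, we do not know whether $p_2>8$ does.
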